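# Every Fixed Level of the Sum-of-Squares Hierarchy Gives Asymptotically the Same One-Bit Precoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much convex-relaxation-then-quantization (CRQ) one-bit precoding can gain from a tighter relaxation. We study the sum-of-squares (SoS) hierarchy for the minimum mean square error (MMSE) model, whose first level is semidefinite relaxation (SDR). The channel is real i.i.d. Gaussian, the symbols are BPSK, and the numbers of users and antennas grow proportionally. We prove that, at every load, all fixed levels have the same limiting value and asymptotically the same first moments. Quantizing these moments yields a symbol error probability (SEP) determined by four scalar equations. This SEP has an error floor, and a quadratic-time approximate message passing (AMP) precoder strictly improves on it. As the load tends to zero, the hierarchy has no leading-order gain in effective signal-to-noise ratio (SNR) over a tuned box relaxation.

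**Index Terms:** Approximate message passing, one-bit precoding, semidefinite relaxation, sum of squares.

## 1. Introduction

One-bit digital-to-analog converters make large antenna arrays affordable, but they turn precoding into a discrete optimization problem. Jacobsson et al. [3] proposed two convex relaxations of this problem: a box relaxation, known as SQUID, and the tighter SDR. In both cases the relaxed solution is quantized and transmitted.

The box relaxation is now well understood. Wu, Ma, Liu and Clerckx [1] derived the limiting SEP of a regularized version and optimized its parameters in [2]. A version with a fixed box was analyzed in [4]. These results show an error floor, but they do not reveal whether it comes from the looseness of the box or from the CRQ approach itself. The standard way to tighten a relaxation is the SoS hierarchy [5], whose $d$-th level is a semidefinite program of size $N^{O(d)}$. To our knowledge, the limiting SEP has not been determined even for $d=1$.

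In this paper, we determine it for every fixed $d$, under the channel and symbol model of [1]. The answer does not depend on $d$: the quantized first moments of any two fixed levels differ on a vanishing fraction of the antennas. This happens although the relaxations are not tight, since their common value stays strictly below the discrete optimum. The limiting precoder is reproduced by an AMP iteration with an explicit scalar denoiser, and changing that denoiser gives a strictly better precoder.

## 2. System Model and Problem Formulation

A base station with $N$ antennas sends $\mathbf x_T\in\{-1,1\}^N$ to $K$ users, who receive
$$\mathbf H\mathbf x_T+\mathbf n,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I).$$
User $k$ detects its symbol $s_k$ by $\hat s_k=\operatorname{sgn}(\mathbf h_k^T\mathbf x_T+n_k)$, and $\mathrm{SEP}=K^{-1}\sum_k\mathbb P(\hat s_k\ne s_k)$. Once the receiver gain $a$ is absorbed into $\mathbf x$, the MMSE design [1], [3] is the case $\lambda=\sigma^2K/N$ of
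$$J_\infty=\min_{a,\mathbf x}\Big\{\tfrac1N\|\mathbf s-\mathbf H\mathbf x\|^2+\lambda a^2:\ x_i^2=a^2\text{ for all }i\Big\}.\tag{1}$$
We allow any fixed $\lambda>0$. An $\ell_2$ regularizer only changes $\lambda$, because $\|\mathbf x\|^2=Na^2$.

**Definition 1 (Level-$d$ CRQ precoding).** A linear functional $L$ on polynomials in $(a,\mathbf x)$ of degree at most $2d$ is *feasible* if
$$L(1)=1,\qquad L(P^2)\ge0\ \ (\deg P\le d),\qquad L\big((x_i^2-a^2)P\big)=0\ \ (\deg P\le 2d-2).$$
Let $J(L)$ be the value of $L$ on the objective of (1), and let $J_d=\inf_L J(L)$. Take any feasible $\hat L$ with $J(\hat L)\le J_d+o(1)$. The transmit signal is $\mathbf x_T=\operatorname{sgn}(\hat{\mathbf x})$, where $\hat{\mathbf x}=\hat L(\mathbf x)$.

For feasible $L$, put $\mathbf m=L(\mathbf x)$ and $\mathbf Y=L(\mathbf x\mathbf x^T)-\mathbf m\mathbf m^T$. Then
$$\mathbf Y\succeq0,\quad m_i^2+Y_{ii}=L(a^2),\quad J(L)=\frac{\|\mathbf s-\mathbf H\mathbf m\|^2+\operatorname{tr}(\mathbf H\mathbf Y\mathbf H^T)}N+\lambda L(a^2).\tag{2}$$

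**Remark 1.** Level $d=1$ is SDR. Dropping the trace in (2) gives the box relaxation.

## 3. Main Results

### 3.1. Preliminaries

**Assumption 1.** (i) $N,K\to\infty$ with $K/N\to\delta\in(0,\infty)$. (ii) $\mathbf H$ has i.i.d. $\mathcal N(0,1/K)$ entries. (iii) $\mathbf s$ is uniform on $\{-1,1\}^K$ and independent of $\mathbf H$.

Throughout, $Z\sim\mathcal N(0,1)$, $Q$ is its tail function, and $\ell=\delta\sqrt{\pi/2}$. Random limits are in probability, and empirical laws converge in the quadratic Wasserstein distance. We write "w.h.p." for "with probability tending to one," and use without comment that $\|\mathbf H\|$ is bounded w.h.p. The notation $\xi=o_n(1)$ means that $\lim_{n}\limsup_N\mathbb P(|\xi|>\epsilon)=0$ for every $\epsilon>0$.

**Definition 2 (AMP precoding).** A *profile* is an odd Lipschitz function $\eta$, positive on $(0,\infty)$, with $\mathbb E\eta'(Z)^2<\delta$. The Gaussian Poincaré inequality gives $\mathbb E\eta(Z)^2<\delta$, so we may define
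$$\tau^{-2}=1-\frac{\mathbb E\eta^2}\delta,\quad \bar\alpha=\frac1{\ell\tau},\quad\bar\beta=\frac1\delta\,\mathbb E\Big(1-\frac{|\eta|}\ell\Big)^2,\quad \mathrm{SNR}(\eta)=\frac{\bar\alpha^2}{\bar\beta+\sigma^2}.\tag{3}$$
Set $\mathbf x_0=\mathbf 0$, $\mathbf z_0=\mathbf s$, $\tau_1=1$, and $\tau_t=\tau$ for $t\ge2$. Iterate
$$\mathbf r_t=\mathbf x_{t-1}+\mathbf H^T\mathbf z_{t-1},\quad \mathbf x_t=\tau\eta(\mathbf r_t/\tau_t),\quad \mathbf z_t=\mathbf s-\mathbf H\mathbf x_t+\frac{\tau\,\mathbb E\eta'}{\delta\tau_t}\mathbf z_{t-1}.\tag{4}$$
The $n$-step AMP precoder transmits $\operatorname{sgn}(\mathbf x_n)$, at cost $O(nNK)$.

We next define the profile that describes the hierarchy. Given $p\ge0$, $q>0$ and $\theta\ge0$, let $D(z)\ge q$ be the unique positive solution of
$$\frac{\theta^2z^2}{(p+D)^2}+\frac{q^2}{D^2}=1.\tag{5}$$

**Lemma 1.** For all $\delta,\lambda>0$, there exist $0<b<c<1$ and $q,\theta>0$ such that, with $p=c-b$ and $D=D(Z)$,
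$$\mathbb ED=\lambda+b,\quad \mathbb E\frac{b^2}{D^2}=\delta,\quad \mathbb E\frac1D=\delta\,\frac{1-b}b,\quad \mathbb E\frac{Z^2}{p+D}=\delta\,\frac{1-c}c.\tag{6}$$
For any such solution,
$$\eta_*(z)=\frac{cz}{p+D(z)}$$
is a profile with $\mathbb E\eta_*'=\delta(1-c)$. With $\tau$ given by (3), the number $a_*=c\tau/\theta$ satisfies
$$\delta c^2\tau^2+\delta a_*^2q^2+\lambda a_*^2=\delta c.\tag{7}$$

*Proof.* See Section 4.6.

### 3.2. Main Results

**Theorem 1.** Fix $d\ge1$ and $\lambda>0$, and take any solution in Lemma 1. Let $\bar\alpha,\bar\beta,\mathbf x_n$ correspond to $\eta_*$. Under Assumption 1, level-$d$ CRQ precoding satisfies the following.

(i) $J_d\to\delta c$. Moreover, there is $h>0$ such that $J_\infty\ge\delta c+h$ w.h.p.

(ii) $N^{-1}\|\hat{\mathbf x}-\mathbf x_n\|^2=o_n(1)$, and the matrix $\hat{\mathbf Y}$ of $\hat L$ satisfies $\|\hat{\mathbf Y}\|/N\to0$. The transmit signals of any two fixed levels differ in a vanishing fraction of their entries.

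(iii) The empirical law of $(\mathbf h_k^T\mathbf x_T,s_k)_{k\le K}$ converges to that of $(\bar\alpha S+\bar\beta^{1/2}Z,S)$, where $S$ is a uniform sign independent of $Z$.

*Proof.* See Section 4.

In particular, these limits do not depend on the chosen solution of (6). Since $\bar\beta>0$, part (iii) and bounded convergence give the SEP.

**Corollary 1.** Under the hypotheses of Theorem 1, $\mathrm{SEP}\to Q\big(\sqrt{\mathrm{SNR}(\eta_*)}\big)$.

**Remark 2.** SDR is often rounded using the leading eigenvector of the second-moment matrix of $(\mathbf x,1)$, oriented so that its last entry is nonnegative. By (ii), this eigenvector is asymptotically parallel to $(\hat{\mathbf x},1)$. Hence (iii) and Corollary 1 also hold for that rounding.

**Theorem 2.** The limit in Corollary 1 has the following properties.

(i) For all $\delta,\lambda>0$ and $\sigma\ge0$, it is at least $Q\big(\delta^{-1/2}+\sqrt{8/\pi}\,\delta^{-1}\big)$.

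(ii) For all $\delta,\lambda>0$ and $\sigma\ge0$, some AMP precoder with finitely many steps has a strictly smaller limiting SEP.

(iii) As $\delta\to0$, uniformly in $\lambda$ and $\sigma$,
$$\mathrm{SNR}(\eta_*)\le\frac{2+o(1)}{\pi\delta^2(\sigma^2+1/3)}.$$
The box precoder of [1], with suitable parameters, attains the right-hand side. An explicit profile attains it with $1/4$ in place of $1/3$.

*Proof.* See Section 5.

The floor in (i) is not forced by the one-bit constraint. For small $\delta$, results on the binary perceptron [17] give w.h.p. a one-bit signal that causes no errors when $\sigma=0$. Our results do not cover randomized rounding, branching, or other objectives than (1).

We close this section with the most closely related work. Javanmard, Montanari and Ricci-Tersenghi [6] used a nonrigorous vector-spin calculation to predict the performance of SDR in synchronization. Their approach suggested the form of (5) and (6). Tightness results for SDR in MIMO detection, such as [7], rely on a transmitted vector to be recovered, which has no counterpart in precoding.

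For the Sherrington–Kirkpatrick model without an external field, the SDR value was found in [8], and higher levels were shown not to improve it in [9]–[11]. There the first moments can be taken to be zero. In precoding, they are the output of the algorithm and depend on the channel. The extension theorems of [9], [11] therefore do not suffice. That of [9] stops at degree four. The general-degree theorem of [11] has zero means and requires the entrywise square of the covariance to be close to the identity. Proposition 4 below removes these restrictions, using the multiharmonic polynomials that Kunisky [11] applied to this question.

## 4. Proof of Theorem 1

The proof uses AMP to construct a dual certificate for level one and a matching feasible point for level $d$. It has four steps.

*Step 1: Analyze the AMP iteration.*

**Proposition 1.** Let $\eta$ be a profile, $c_\eta=1-\mathbb E\eta'/\delta$, and $n\ge2$.

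(i) The empirical law of $\mathbf r_n/\tau$ converges to $\mathcal N(0,1)$. Both $\|\mathbf r_{n+1}-\mathbf r_n\|^2/N$ and $\|\mathbf x_n-\mathbf x_{n-1}\|^2/N$ are $o_n(1)$.

(ii) $\mathbf s^T(\mathbf s-\mathbf H\mathbf x_n)/K\to c_\eta$ and $\|\mathbf s-\mathbf H\mathbf x_n\|^2/K=c_\eta^2\tau^2+o_n(1)$.

(iii) The empirical law of $(\mathbf H\operatorname{sgn}(\mathbf x_n),\mathbf s)$ converges to that of $(\bar\alpha S+\beta_n^{1/2}Z,S)$, where $\lim_n\beta_n=\bar\beta$.

*Step 2: Construct a dual certificate.* Take $\eta=\eta_*$, fix $n\ge2$, and set
$$\mathbf D=\operatorname{diag}\big(D(\mathbf r_n/\tau)\big),\qquad \boldsymbol\Lambda=\mathbf D-b\mathbf I,\qquad \mathbf M=\mathbf H^T\mathbf H+\boldsymbol\Lambda.$$
The entries of $\boldsymbol\Lambda$ may be negative, and strong convexity is not available. Part (ii) below replaces it.

**Proposition 2.** (i) For every $\epsilon>0$, $\mathbf M\succeq-\epsilon\mathbf I$ w.h.p.

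(ii) For all $B,\epsilon>0$, there is $h>0$, independent of $n$, such that w.h.p. $\mathbf y^T\mathbf M\mathbf y\ge hN$ for all $\mathbf y\in[-B,B]^N$ with $\|\mathbf y\|^2\ge\epsilon N$.

*Step 3: Construct matching second moments.* A correlation matrix is a positive semidefinite matrix with unit diagonal. Let $\mathbf V=q\mathbf D^{-1}$.

**Proposition 3.** For every $\epsilon>0$, there are a constant $C$ and random correlation matrices $\boldsymbol\Sigma$ such that $\max_{i\ne j}|\Sigma_{ij}|\to0$ and, w.h.p.,
$$\|\boldsymbol\Sigma\|\le C,\qquad N^{-1}\operatorname{tr}(\mathbf H\mathbf V\boldsymbol\Sigma\mathbf V\mathbf H^T)\le\delta q^2+\epsilon.$$

*Step 4: Extend the moments to level $d$.* This step is deterministic.

**Proposition 4.** For every $d\ge1$ and $\zeta\in(0,1)$, there is $\varepsilon>0$, independent of $N$, with the following property. Suppose that $|m_i|\le1-\zeta$ for all $i$, and that the correlation matrix $\boldsymbol\Sigma$ satisfies $\zeta\mathbf I\preceq\boldsymbol\Sigma\preceq\zeta^{-1}\mathbf I$ and $|\Sigma_{ij}|\le\varepsilon$ for $i\ne j$. Then there is a feasible level-$d$ functional, with $a$ set to $1$, such that
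$$L(x_i)=m_i,\qquad L(x_ix_j)=m_im_j+\sqrt{(1-m_i^2)(1-m_j^2)}\;\Sigma_{ij}.$$

### 4.1. Combining the Propositions

*Upper bound.* Equation (5) gives $(x_{n,i}/a_*)^2+V_{ii}^2=1$. Take $\boldsymbol\Sigma$ from Proposition 3 and a small $\zeta>0$. W.h.p., Proposition 4 applies to the mean $(1-\zeta)\mathbf x_n/a_*$ and the matrix $(1-\zeta)\boldsymbol\Sigma+\zeta\mathbf I$. Rescale $(a,\mathbf x)$ by $a_*$.

For every diagonal $\mathbf A$ and correlation matrix $\boldsymbol\Sigma$,
$$\|\mathbf H\mathbf A\boldsymbol\Sigma^{1/2}\|_F\le\|\mathbf H\|\,\|\mathbf A\|_F.\tag{8}$$
Thus the changes caused by $\zeta$ cost $O(\sqrt\zeta)$ in (2). Proposition 1(ii) gives, w.h.p.,
$$J_d\le\delta c^2\tau^2+a_*^2(\delta q^2+\epsilon)+\lambda a_*^2+O(\sqrt\zeta)+o_n(1).$$
By (7), $J_d\le\delta c+o(1)$ in probability.

*Lower bound.* Since $J_\infty\le K/N$, we need only consider functionals with $L(a^2)\le(\delta+1)/\lambda$. The definition of $\eta_*$ gives $\boldsymbol\Lambda\mathbf x_n=c(\mathbf r_n-\mathbf x_n)$. Together with (4), this yields
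$$\mathbf e:=\mathbf H^T\mathbf s-\mathbf M\mathbf x_n=(\mathbf r_{n+1}-\mathbf r_n)-(1-c)(\mathbf x_n-\mathbf x_{n-1}),$$
so $\|\mathbf e\|^2/N=o_n(1)$. The diagonal constraints in (2) give the identity
$$\begin{aligned}NJ(L)={}&\mathbf s^T(\mathbf s-\mathbf H\mathbf x_n)-\mathbf e^T(2\mathbf m-\mathbf x_n)+L(a^2)(N\lambda-\operatorname{tr}\boldsymbol\Lambda)\\&+(\mathbf m-\mathbf x_n)^T\mathbf M(\mathbf m-\mathbf x_n)+\operatorname{tr}(\mathbf M\mathbf Y).\end{aligned}$$
By (6), $\operatorname{tr}\boldsymbol\Lambda/N\to\lambda$. Therefore, uniformly in $L$,
$$J(L)=\delta c+\tfrac1N(\mathbf m-\mathbf x_n)^T\mathbf M(\mathbf m-\mathbf x_n)+\tfrac1N\operatorname{tr}(\mathbf M\mathbf Y)+o_n(1).\tag{9}$$
Proposition 2(i) now gives $J_d\to\delta c$.

*Stability.* The entries of $\mathbf m-\mathbf x_n$ are bounded independently of $n$ and $N$. If $\|\mathbf m-\mathbf x_n\|^2\ge\epsilon N$, then (9) and Proposition 2 give
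$$J(L)\ge\delta c+h-o_n(1).$$
The same holds if $\|\mathbf Y\|\ge\epsilon N$. Indeed, a leading eigenvector with $\|\mathbf y\|^2=\|\mathbf Y\|$ satisfies $\mathbf y\mathbf y^T\preceq\mathbf Y$. Its entries are therefore bounded, and $\operatorname{tr}(\mathbf M\mathbf Y)\ge\mathbf y^T\mathbf M\mathbf y-o(N)$. This proves the first sentence of (ii).

Evaluation at a feasible point of (1) is a feasible functional. For such a point, $\|\mathbf x-\mathbf x_n\|^2/N$ is at least the empirical variance of $|x_{n,i}|$, which tends to $\tau^2\operatorname{Var}|\eta_*(Z)|>0$. This proves the gap in (i).

Finally, for any $\iota>0$, the number of sign disagreements between $\hat{\mathbf x}$ and $\mathbf x_n$ is at most
$$\#\{i:|x_{n,i}|\le\iota\}+\iota^{-2}\|\hat{\mathbf x}-\mathbf x_n\|^2.$$
Hence $\|\mathbf x_T-\operatorname{sgn}(\mathbf x_n)\|^2/N=o_n(1)$. This completes (ii), and Proposition 1(iii) gives (iii). ∎

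### 4.2. Proof of Proposition 1

We use the following form of state evolution [12], [13].

**Fact 1.** Let $(\mathbf s,\mathbf z_0)$ have i.i.d. sub-Gaussian rows distributed as $(S,Z_0)$, with $\mathbb EZ_0^2>0$. Let the entries of $\mathbf w\in\mathbb R^N$ lie in a fixed finite set, with empirical law converging to that of $W$. Suppose these inputs are independent of $\mathbf H$. For $f_t(r,w)$ Lipschitz and nonconstant in $r$, set $\mathbf x_0=\mathbf 0$ and
$$\mathbf r_t=\mathbf x_{t-1}+\mathbf H^T\mathbf z_{t-1},\quad \mathbf x_t=f_t(\mathbf r_t,\mathbf w),\quad\mathbf z_t=\mathbf s-\mathbf H\mathbf x_t+\delta^{-1}\mathbb E[\partial_rf_t(R_t,W)]\,\mathbf z_{t-1}.$$
Then the empirical laws of $(\mathbf w,\mathbf r_1,\dots,\mathbf r_n)$ and $(\mathbf s,\mathbf z_0,\dots,\mathbf z_n)$ converge to those of $(W,R_1,\dots,R_n)$ and $(S,Z_0,\dots,Z_n)$. Here $Z_t=S-E_t$ for $t\ge1$. The vectors $(R_t)$ and $(E_t)$ are centered Gaussian, independent of $W$ and of $(S,Z_0)$ respectively, with
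$$\mathbb ER_tR_{t'}=\mathbb EZ_{t-1}Z_{t'-1},\qquad\mathbb EE_tE_{t'}=\delta^{-1}\mathbb EX_tX_{t'},\qquad X_t=f_t(R_t,W).$$

For (4), induction gives $\mathbb ER_t^2=\tau_t^2$. Expand $\eta$ in Hermite polynomials and use $1-\varrho^j\le j(1-\varrho)$ for $|\varrho|\le1$. For $t\ge2$, this gives
$$\mathbb E(R_{t+2}-R_{t+1})^2=\delta^{-1}\mathbb E(X_{t+1}-X_t)^2\le\delta^{-1}\mathbb E[\eta'^2]\,\mathbb E(R_{t+1}-R_t)^2.$$
The increments decay geometrically, which proves (i). Part (ii) follows from $\mathbf s-\mathbf H\mathbf x_n=\mathbf z_n-(1-c_\eta)\mathbf z_{n-1}$.

For (iii), we use the post-processing step of [1]. Replace $f_n$ by $f(r)=\max\{-1,\min\{r/\iota,1\}\}$, and let $\alpha=\mathbb Ef'(R_n)/\delta$. By Fact 1, $\mathbf Hf(\mathbf r_n)$ is described jointly with $\mathbf s$ by $\alpha S$ plus an independent centered Gaussian of variance $\delta^{-1}\mathbb E(f(R_n)-\alpha X_{n-1})^2$. As $\iota\to0$, we have $\alpha\to\bar\alpha$ and $f(R_n)\to\operatorname{sgn}R_n$ in $L^2$. We obtain (iii) with
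$$\beta_n=\delta^{-1}\mathbb E(\operatorname{sgn}R_n-\bar\alpha X_{n-1})^2,$$
which tends to $\bar\beta$ by (i). ∎

### 4.3. Proof of Proposition 2

We apply a Gaussian comparison after conditioning on the AMP iterates, an idea used by Celentano [15]. The comparison is Gordon's inequality [16], in the following form.

**Fact 2.** Let $\mathbf A\in\mathbb R^{k\times N}$, $\mathbf h\in\mathbb R^k$ and $\mathbf g\in\mathbb R^N$ have independent standard Gaussian entries. For a compact set $\mathcal S$, a continuous function $\phi$, a matrix $\mathbf P$ and $t\in\mathbb R$,
$$\mathbb P\Big(\min_{\mathcal S}\big[\|\mathbf A\mathbf P\mathbf y\|^2+\phi(\mathbf y)\big]<t\Big)\le2\,\mathbb P\Big(\min_{\mathcal S}\big[(\|\mathbf h\|\|\mathbf P\mathbf y\|-\mathbf g^T\mathbf P\mathbf y)_+^2+\phi(\mathbf y)\big]\le t\Big).$$

*Conditioning.* Put $\mathbf R=[\mathbf r_1,\dots,\mathbf r_n]$, $\mathbf X=[\mathbf x_0,\dots,\mathbf x_{n-1}]$ and $\mathbf Z=[\mathbf z_0,\dots,\mathbf z_{n-1}]$. Let $\Pi_X,\Pi_Z$ project onto the column spaces of $\mathbf X,\mathbf Z$. By (4) and $\mathbf s=\mathbf z_0$,
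$$\mathbf H^T\mathbf Z=\mathbf R-\mathbf X,\qquad\Pi_Z^\perp\mathbf H\mathbf X=\mathbf 0.$$
Gaussian conditioning [12], [14] therefore gives
$$\mathbf H=\Pi_Z\mathbf H+\Pi_Z^\perp\tilde{\mathbf H}\Pi_X^\perp.\tag{10}$$
The first term is determined by $(\mathbf R,\mathbf Z)$, and $\tilde{\mathbf H}$ is a copy of $\mathbf H$ independent of $(\mathbf R,\mathbf Z)$.

The matrix $\mathbf C=\operatorname{Cov}(R_1,\dots,R_n)=\lim\mathbf Z^T\mathbf Z/K$ is nonsingular. Indeed, if $(R_1,\dots,R_t)$ is nondegenerate, then $X_1,\dots,X_t$ are linearly independent. So are $Z_0,\dots,Z_t$, and hence $(R_1,\dots,R_{t+1})$ is nondegenerate.

Also, $\mathbf C=\mathbf 1\mathbf 1^T+\lim\mathbf X^T\mathbf X/K$. Since $\mathbf x_0=\mathbf 0$, taking the Schur complement of $C_{11}=1$ shows that
$$K^{-1}\|\mathbf C^{-1/2}\mathbf X^T\mathbf y\|^2=\|\Pi_X\mathbf y\|^2+o(1)\|\mathbf y\|^2.$$
Here and below, the errors are uniform in $\mathbf y$.

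*Comparison.* Let $\gamma=b/(1-b)$. The inequality $\|\mathbf u-\mathbf v\|^2\ge b\|\mathbf v\|^2-\gamma\|\mathbf u\|^2$ gives
$$\|\Pi_Z\mathbf H\mathbf y\|^2\ge b\|\Pi_X\mathbf y\|^2-\frac\gamma K\|\mathbf C^{-1/2}\mathbf R^T\mathbf y\|^2-o(1)\|\mathbf y\|^2.$$
Apply Fact 2 conditionally to the second term of (10). Use $(v-u)_+^2\ge bv^2-\gamma u^2$ for $v\ge0$, and note that $\|\Pi_X\mathbf g\|$ is bounded in probability. It then suffices to prove both claims, up to $o(1)\|\mathbf y\|^2$, for
$$\mathcal Q(\mathbf y)=\mathbf y^T\mathbf D\mathbf y-\frac\gamma K\|\mathbf G^T\mathbf y\|^2,\qquad\mathbf G=[\mathbf R\mathbf C^{-1/2},\mathbf g].$$

Rotate the columns so that $\mathbf G=[\mathbf r_n/\tau,\mathbf G_1]$. The empirical law of its rows converges to $\mathcal N(\mathbf 0,\mathbf I_{n+1})$. By (6), the Gram matrix of
$$[\mathbf f,\mathbf F]=\sqrt{\gamma/K}\,\mathbf D^{-1/2}[\mathbf r_n/\tau,\mathbf G_1]$$
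converges to $\operatorname{diag}(\vartheta,1,\dots,1)$, where $\vartheta=\mathbb E[Z^2/D]/\mathbb E[1/D]$. Since $D$ is strictly increasing in $|Z|$, Chebyshev's association inequality gives $\vartheta<1$.

Let $\mathbf v=(\mathbf I-\mathbf F\mathbf F^T)\mathbf D^{1/2}\mathbf y$. Because $\|[\mathbf f,\mathbf F]^T\mathbf D^{1/2}\mathbf y\|=O(\|\mathbf y\|)$, expanding gives
$$\mathcal Q(\mathbf y)=\|\mathbf v\|^2-(\mathbf f^T\mathbf v)^2+o(1)\|\mathbf y\|^2.$$
Since $\mathbf D\succeq q\mathbf I$, it follows that w.h.p.
$$\mathcal Q(\mathbf y)\ge\frac{(1-\vartheta)q}2\min_{\boldsymbol\omega}\|\mathbf y-\mathbf D^{-1}\mathbf G_1\boldsymbol\omega\|^2-o(1)\|\mathbf y\|^2.$$
This proves (i).

For (ii), we show that a bounded vector cannot be close to $\mathbf D^{-1}\mathbf G_1\boldsymbol\omega$ unless it is small. If $\|\mathbf D^{-1}\mathbf G_1\boldsymbol\omega\|^2\le\epsilon N/4$, the squared distance is at least $\epsilon N/4$. Otherwise, w.h.p., $\|\boldsymbol\omega\|\ge\omega_0:=q\sqrt\epsilon/3$. The squared distance divided by $N$ is then at least
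$$\frac1N\sum_i\Big(\frac{\omega_0|(\mathbf G_1\boldsymbol\omega)_i|}{\|\boldsymbol\omega\|D_{ii}}-B\Big)_+^2\longrightarrow\mathbb E\Big(\frac{\omega_0|Z'|}{D(Z)}-B\Big)_+^2>0,$$
where $Z'$ is an independent copy of $Z$. A finite net shows that the convergence is uniform in the direction of $\boldsymbol\omega$. The limit does not depend on $n$. ∎

### 4.4. Proof of Proposition 3

Let $w=b/D$, so that $\mathbb Ew^2=\delta$ and $\mathbb Ew=\delta(1-b)$. Approximate $w$ in Gaussian $L^2$ by a positive function $\tilde w$ with finitely many steps and $\mathbb E\tilde w^2=\delta$. Put
$$\tilde b=1-\mathbb E\tilde w/\delta,\qquad \mathbf W=\operatorname{diag}(\tilde w(\mathbf r_n/\tau)).$$

Run a second iteration as in Fact 1, using the matrix $\tilde{\mathbf H}$ of (10), zero symbols, an independent standard Gaussian start $\mathbf z_0'$, and the linear update $\mathbf x_t'=\mathbf W\mathbf r_t'$. Since $\mathbb E\tilde w^2=\delta$, both $(R_t')$ and $(Z_t')$ are i.i.d. standard Gaussian sequences. Write
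$$T^{-1/2}\sum_{t=1}^T\mathbf r_t'=\mathbf B\mathbf z_0',\qquad\boldsymbol\Sigma_0=\mathbf B\mathbf B^T.$$
The matrix $\mathbf B$ is a fixed polynomial in $\tilde{\mathbf H},\tilde{\mathbf H}^T,\mathbf W$, so its norm is bounded w.h.p. Moreover,
$$\tilde{\mathbf H}\mathbf W\mathbf B\mathbf z_0'=T^{-1/2}\sum_{t=1}^T\big((1-\tilde b)\mathbf z_{t-1}'-\mathbf z_t'\big).$$
Quadratic forms in $\mathbf z_0'$ with bounded matrices differ from their traces by $o(N)$. Fact 1 thus shows that the diagonal of $\boldsymbol\Sigma_0$ has limiting average $1$ on each level set of $\mathbf W$, and that
$$\lim_N N^{-1}\operatorname{tr}(\tilde{\mathbf H}\mathbf W\boldsymbol\Sigma_0\mathbf W\tilde{\mathbf H}^T)=\delta\tilde b^2+O(1/T).\tag{11}$$

Let $\mathbf O$ consist of independent Haar rotations of these level sets, each of which has size proportional to $N$. Replacing $\tilde{\mathbf H}$ by $\tilde{\mathbf H}\mathbf O$ shows that $\boldsymbol\Sigma_0$ and $\mathbf O^T\boldsymbol\Sigma_0\mathbf O$ have the same law. Each entry of the latter is a $2\|\boldsymbol\Sigma_0\|$-Lipschitz function of $\mathbf O$. Its mean over $\mathbf O$ is zero off the diagonal and a level-set average on the diagonal. By concentration on rotation groups [18, Thm. 5.17], a fixed deviation from this mean has probability $e^{-\Omega(N)}$. Hence $\boldsymbol\Sigma_0-\mathbf I$ tends to zero uniformly over its entries.

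Rescale $\boldsymbol\Sigma_0$ to have unit diagonal, and call the result $\boldsymbol\Sigma$. Since $\mathbf H-\tilde{\mathbf H}$ has rank at most $2n$, (11) also holds for $\mathbf H$ and $\boldsymbol\Sigma$. By (8), replacing $\mathbf W$ by $b\mathbf D^{-1}=(b/q)\mathbf V$ has a cost that vanishes as $\tilde w\to w$, uniformly in $T$. Choose $\tilde w$ close to $w$, and then $T$ large. ∎

### 4.5. Proof of Proposition 4

The notation in this subsection is local. Constants hidden in $\lesssim$ depend only on $d$ and $\zeta$.

Choose unit vectors $\mathbf u_i\in\mathbb R^N$ with Gram matrix $\boldsymbol\Sigma$, and work with polynomials in $\boldsymbol\xi\in\mathbb R^N$ of degree at most $2d$. Let $y_i=\mathbf u_i^T\boldsymbol\xi$. Write $\partial_{\mathbf w}$ for the derivative along $\mathbf w$, and put $\partial_i=\partial_{\mathbf u_i}$, so that $\partial_iy_j=\Sigma_{ij}$. Substituting $x_i=m_i+\sqrt{1-m_i^2}\,y_i$ turns $x_i^2=1$ into
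$$y_i^2-\kappa_iy_i-1=0,\qquad\kappa_i=-2m_i/\sqrt{1-m_i^2},\qquad|\kappa_i|\lesssim1.\tag{12}$$
We will add higher cumulants to the standard Gaussian law to enforce (12), and show that they preserve positivity.

**A norm for solving the constraints.** Let $F(\partial)$ be obtained from $F$ by replacing each variable with its partial derivative. The Fischer inner product is $\langle F,G\rangle=(F(\partial)G)(\mathbf 0)$, and its norm is written $\|\cdot\|$. Multiplication by $y_i$ is adjoint to $\partial_i$.

For a form of degree $k$, this norm is $\sqrt{k!}$ times the Frobenius norm of the symmetric coefficient tensor. Multiplication of forms is a tensor product followed by symmetrization. A *tuple* will mean $N$ forms of a common degree. For tuples, we therefore have
$$\Big\|\sum_iF_iG_i\Big\|^2\lesssim\sup_{\|\boldsymbol\omega\|=1}\Big\|\sum_i\omega_iF_i\Big\|^2\sum_i\|G_i\|^2.\tag{13}$$
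In particular, $\|FG\|\lesssim\|F\|\|G\|$ and $\|\partial_{\mathbf w}F\|\lesssim\|\mathbf w\|\|F\|$. Since $\|\boldsymbol\Sigma\|\lesssim1$, we also have, for $r=1,2$,
$$\sum_j\Sigma_{ij}^2\lesssim1,\qquad\Big\|\sum_iy_i^rF_i\Big\|^2\lesssim\sum_i\|F_i\|^2,\qquad\sum_i\|\partial_i^rF\|^2\lesssim\|F\|^2.\tag{14}$$

**A seminorm for positivity.** The multiharmonic polynomials are
$$\mathcal H=\{P:\deg P\le d,\ \partial_i^2P=0\text{ for all }i\}.$$
Let $\|\cdot\|_2$ be the standard Gaussian $L^2$ norm. On the span of products of two elements of $\mathcal H$, define
$$\|f\|_\pi=\inf\Big\{\sum_j\|P_j\|_2\|P_j'\|_2:\ f=\sum_jP_jP_j',\ \ P_j,P_j'\in\mathcal H\Big\}.$$
This space is closed under differentiation, and $\|f\|_\pi$ dominates the Gaussian $L^1$ norm. Let $\|F\|_{\rm op}$ be the operator norm of $F(\partial)$ on it. This is a submultiplicative seminorm.

For $P,P'\in\mathcal H$, we have $\partial_j^2(PP')=2\,\partial_jP\,\partial_jP'$ and $\partial_j^3(PP')=0$. Hermite expansion gives $\sum_j\|\partial_jP\|_2^2\lesssim\|P\|_2^2$. The product rule and Cauchy–Schwarz then yield
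$$\Big\|\sum_jy_jF_j\Big\|_{\rm op}^2\lesssim\sum_j\|F_j\|_{\rm op}^2,\qquad\Big\|\sum_jy_j^2F_j\Big\|_{\rm op}\lesssim\max_j\|F_j\|_{\rm op},\qquad\|y_j^3\|_{\rm op}=0.\tag{15}$$
The first bound also holds with the coordinates $\xi_j$ in place of $y_j$. Euler's identity and induction on the degree then give $\|F\|_{\rm op}\lesssim\|F\|$.

**Closed and regular tuples.** Call a tuple *closed* if $\partial_i^2F_j=\partial_j^2F_i$ for all $i,j$. Call it *regular* if:

- (R1) $\|\sum_i\omega_iF_i\|\lesssim\|\boldsymbol\omega\|$ for all $\boldsymbol\omega$;
- (R2) $\sum_i\|\partial_{\mathbf w}F_i\|^2\lesssim\|\mathbf w\|^2$ for all $\mathbf w$;
- (R3) $\|\partial_lF_i\|\lesssim\varepsilon$ and $\sum_j\|\partial_i\partial_lF_j\|^2\lesssim\varepsilon^2$ whenever $i\ne l$;
- (R4) $F_i=y_iF_i'+F_i''$ with $\|F_i'\|\lesssim1$ and $\|F_i''\|_{\rm op}\lesssim\varepsilon$.

The tuple $(y_i)$ is regular. Regularity is preserved by sums, by bounded scalar multipliers depending on $i$, and by entrywise products. For products, (R1) follows from (13), (R4) from submultiplicativity, and the rest from the product rule. The cross terms in (R3) satisfy $\sum_j\|\partial_iF_j\|^2\|\partial_lG_j\|^2\lesssim\varepsilon^2$, as one sees by separating $j=i$. The number of such operations below depends only on $d$.

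**Lemma 2.** Let $\varepsilon$ be sufficiently small and $3\le k\le2d$. For every closed regular tuple $(R_i)$ of degree $k-2$, there is a form $\Psi$ of degree $k$ such that $\partial_i^2\Psi=R_i$, the tuple $(\partial_i\Psi)$ is regular, and $\|\Psi\|_{\rm op}\lesssim\varepsilon$.

*Proof.* *(a) Solvability.* Define $(\mathcal AG)_i=\partial_i^2\sum_jy_j^2G_j$. The output is always closed. If $G$ is closed, then
$$(\mathcal AG)_i=\mathcal TG_i+2\sum_j\Sigma_{ij}^2G_j+4\sum_j\Sigma_{ij}y_j\partial_iG_j,\qquad\mathcal T=\sum_jy_j^2\partial_j^2\succeq0.\tag{16}$$
Pair this with $G_i$ and sum over $i$. The entrywise square satisfies $\boldsymbol\Sigma\circ\boldsymbol\Sigma\succeq\zeta\mathbf I$, by the Schur product theorem. The last term contributes $4\sum_{i,j}\Sigma_{ij}\langle\partial_jG_i,\partial_iG_j\rangle$. Its diagonal part is nonnegative, and the rest is $O(\varepsilon)\sum_i\|G_i\|^2$ by (14). Thus, for small $\varepsilon$,
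$$\sum_i\|(\mathcal AG)_i\|^2\ge\zeta^2\sum_i\|G_i\|^2\qquad\text{for closed }G.\tag{17}$$
So $\mathcal A$ is invertible on closed tuples. Set $G=\mathcal A^{-1}R$ and $\Psi=\sum_jy_j^2G_j$. Derivatives of $G$ in fixed directions are again closed.

*(b) Bounds on $G$.* Put
$$A_0=\max_i\|G_i\|,\quad A_1=\sup_{\|\boldsymbol\omega\|=1}\Big\|\sum_i\omega_iG_i\Big\|,\quad A_2^2=\sup_{\|\mathbf w\|=1}\sum_i\|\partial_{\mathbf w}G_i\|^2.$$
Separating $j=i$ in (16) gives
$$(\mathcal T+2+4y_i\partial_i)G_i=R_i-E_i,\qquad E_i=\sum_{j\ne i}\big(2\Sigma_{ij}^2G_j+4\Sigma_{ij}y_j\partial_iG_j\big).\tag{18}$$
By (14), $\|E_i\|\lesssim\varepsilon(A_1+A_2)$. The operator on the left is at least $2$, so $A_0\lesssim1+\varepsilon(A_1+A_2)$.

For a unit vector $\mathbf w$, let $U=2\sum_j(\mathbf w^T\mathbf u_j)y_jG_j$. Then $\|U\|\lesssim A_0$ and
$$(\mathcal A\partial_{\mathbf w}G)_i=\partial_{\mathbf w}R_i-\partial_i^2U.$$
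Hence (17) gives $A_2\lesssim1+A_0$.

To bound $A_1$, regard $G$ and $R$ as the linear maps $\mathsf G\boldsymbol\omega=\sum_i\omega_iG_i$ and $\mathsf R\boldsymbol\omega=\sum_i\omega_iR_i$. Then (16) reads
$$\mathcal T\mathsf G+2\mathsf G(\boldsymbol\Sigma\circ\boldsymbol\Sigma)=\mathsf R-4\mathsf B,\qquad\mathsf B\boldsymbol\omega=\sum_jy_j\partial_{\mathbf w_j}G_j,\quad\mathbf w_j=\sum_i\omega_i\Sigma_{ij}\mathbf u_i.$$
Since $\sum_j\|\mathbf w_j\|^2\lesssim\|\boldsymbol\omega\|^2$, we have $\|\mathsf B\|\lesssim A_0$. The solution
$$\mathsf G=\int_0^\infty e^{-t\mathcal T}(\mathsf R-4\mathsf B)e^{-2t\,\boldsymbol\Sigma\circ\boldsymbol\Sigma}\,dt$$
gives $A_1\lesssim1+A_0$. For small $\varepsilon$, the three bounds imply $A_0,A_1,A_2\lesssim1$ and $\|E_i\|\lesssim\varepsilon$.

*(c) Smallness of $\Psi$.* For $l\ne i$, differentiating (18) gives
$$(\mathcal T+2+4y_i\partial_i+2y_l\partial_l)\partial_lG_i=\partial_l(R_i-E_i)-4\Sigma_{il}\partial_iG_i-2\sum_{j\ne l}\Sigma_{lj}y_j\partial_j^2G_i.$$
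The right-hand side has norm $\lesssim\varepsilon$, so $\|\partial_lG_i\|\lesssim\varepsilon$. Now rewrite (18) as
$$2G_i=y_i\big(R_i'-4\partial_iG_i-y_i\partial_i^2G_i\big)+\Big(R_i''-E_i-\sum_{j\ne i}y_j^2\partial_j^2G_i\Big).$$
By (15), this is a decomposition $G_i=y_iG_i'+G_i''$ as in (R4). Therefore
$$\|\Psi\|_{\rm op}=\Big\|\sum_jy_j^2G_j''\Big\|_{\rm op}\lesssim\varepsilon.$$

*(d) Regularity of $(\partial_i\Psi)$.* Part (b) gives $\|\partial_{\mathbf w}\Psi\|\lesssim\|\mathbf w\|$, which implies (R1) and (R2). For $i\ne l$, write
$$\partial_i\partial_l\Psi=U'+\sum_jy_j^2\partial_i\partial_lG_j,\qquad U'=2\sum_j\big(\Sigma_{ij}\Sigma_{lj}G_j+\Sigma_{ij}y_j\partial_lG_j+\Sigma_{lj}y_j\partial_iG_j\big).$$
The first sum in $U'$ has norm $\lesssim\varepsilon A_1$, because $\sum_j\Sigma_{ij}^2\Sigma_{lj}^2\lesssim\varepsilon^2$. The second has norm $\lesssim\|\partial_lG_i\|+\varepsilon A_2$, and the third is symmetric to it. So $\|U'\|\lesssim\varepsilon$.

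Since $(\mathcal A\partial_i\partial_lG)_j=\partial_i\partial_lR_j-\partial_j^2U'$, (17) gives $\sum_j\|\partial_i\partial_lG_j\|^2\lesssim\varepsilon^2$. Thus $\|\partial_i\partial_l\Psi\|\lesssim\varepsilon$, which gives both parts of (R3). Finally,
$$\partial_i\Psi=y_i(2G_i+y_i\partial_iG_i)+\sum_{j\ne i}y_j^2(2\Sigma_{ij}G_j'+\partial_iG_j)+2\sum_{j\ne i}\Sigma_{ij}y_jG_j''.$$
By (15), the last two sums have seminorm $\lesssim\varepsilon$. This proves (R4). ∎

**Construction of $L$.** Start with $\Phi_2=\|\boldsymbol\xi\|^2/2$, so that $\partial_i\Phi_2=y_i$. For $k=3,\dots,2d$, we solve
$$\partial_i^2\Phi_k=R_i:=\kappa_i\partial_i\Phi_{k-1}-\sum_{l=2}^{k-2}\partial_i\Phi_l\,\partial_i\Phi_{k-l}.$$
By induction, $R$ is regular. To see that it is closed, let $\mathcal D_i=\partial_i^2-\kappa_i\partial_i-1$. The earlier equations show that, as a formal power series,
$$\mathcal D_ie^{\Phi_2+\dots+\Phi_{k-1}}=-R_i+(\text{terms of degree above }k-2).$$
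Since $\mathcal D_i$ and $\mathcal D_j$ commute, comparing terms of degree $k-4$ gives $\partial_j^2R_i=\partial_i^2R_j$. For $k=3$, both sides vanish. Lemma 2 therefore supplies $\Phi_k$.

Let $\Omega=\sum_{k=3}^{2d}\Phi_k$. With $\mathbf g$ standard Gaussian, define
$$L(f)=\langle e^{\Phi_2+\Omega},f\rangle=\mathbb E\big[(e^{\Omega(\partial)}f)(\mathbf g)\big].$$
The moments of degree at most two are Gaussian, as required. The series $\mathcal D_ie^{\Phi_2+\Omega}$ has no terms of degree at most $2d-2$. By adjointness, $L$ annihilates every multiple of the polynomial in (12) of degree at most $2d$.

It remains to prove positivity. For $P\in\mathcal H$ and small $\varepsilon$,
$$\big|L(P^2)-\|P\|_2^2\big|\le\big(e^{\|\Omega\|_{\rm op}}-1\big)\|P\|_2^2\le\tfrac12\|P\|_2^2.$$
By orthogonal decomposition, every form of degree at most $d$ is an element of $\mathcal H$ plus $\sum_iy_i^2F_i$. Induction on the degree shows that every $P$ of degree at most $d$ can be written as
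$$P=P_0+\sum_i(y_i^2-\kappa_iy_i-1)F_i,\qquad P_0\in\mathcal H,\quad\deg F_i\le d-2.$$
Hence $L(P^2)=L(P_0^2)\ge0$. ∎

### 4.6. Proof of Lemma 1

*Existence.* Equation (5) implies
$$\max\{q,\theta|z|-p\}\le D(z)\le q+\theta|z|,$$
and $D$ is strictly increasing in $\theta|z|$. For $(b,p,r)\in[\epsilon,1]\times[0,1]\times[r_\epsilon,1]$, set $q=r(\lambda+b)$. The first equation of (6) determines $\theta\ge0$ continuously, and $\theta$ is uniformly bounded. Define $c\in(0,1)$ by the last equation of (6). With $w=b/D$, put
$$(F_1,F_2,F_3)=\big(\delta(1-b)-\mathbb Ew,\ \ c-b-p,\ \ \mathbb Ew^2-\delta\big).$$
The upper bound on $D$ lets us choose $r_\epsilon>0$ so that $F_3>0$ whenever $r=r_\epsilon$. Also, $F_1<0$ at $b=1$, and $F_2<0$ at $p=1$.

Apply Brouwer's theorem to the map that adds $(F_1,F_2,F_3)$ and projects onto the box. At a fixed point:

- $F_1\le0$, with equality unless $b=\epsilon$;
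- $F_2\le0$, with equality unless $p=0$;
- $F_3\ge0$, with equality unless $r=1$.

We exclude the three exceptions for small $\epsilon$. If $r=1$, then $w=b/(\lambda+b)$ is constant and $w>w^2\ge\delta$. Thus $F_1<0$ and $b=\epsilon$, which is impossible for $\epsilon<\lambda\delta$. Hence $\theta>0$ and $\mathbb Ew^2=\delta$. In particular, $q\le b/\sqrt\delta$.

Suppose that $b=\epsilon$ along a sequence $\epsilon\to0$. Pass to a subsequence with $(p,\theta)\to(p_0,\theta_0)$. Then $q\to0$ and $D\to(\theta_0|Z|-p_0)_+$. Since $\mathbb ED\to\lambda$, we have $\theta_0>0$. Outside $A=\{\theta_0|Z|\le p_0\}$, the variable $w$ tends to zero, and it is bounded in $L^2$. Therefore
$$\delta\le\liminf\mathbb Ew\le\sqrt{\delta\,\mathbb P(A)}.$$
So $\mathbb P(A)\ge\delta$, which forces $p_0>0$ and $c=b+p\to p_0$. The last equation of (6) and Gaussian integration by parts now give
$$\delta\,\frac{1-p_0}{p_0}=\mathbb E\frac{Z^2}{\max\{p_0,\theta_0|Z|\}}=\frac{\mathbb P(A)}{p_0}.$$
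This contradicts $\mathbb P(A)\ge\delta$. Thus $F_1=0$ for small $\epsilon$.

If $p=0$, then $\mathbb E[Z^2/D]<\mathbb E[1/D]$ gives $c>b$, contradicting $F_2\le0$. So $p=c-b>0$, and (6) holds.

*The profile property.* By (5), $\eta_*$ is odd and increasing, with $\eta_*'\le c/(p+D)$. Also, $\mathbb E\eta_*'=\mathbb E[Z\eta_*]=\delta(1-c)$. The harmonic–arithmetic mean inequality gives $c/(p+D)\le p/c+b^2/(cD)$. Hence
$$\eta_*'^2\le\frac pc\,\eta_*'+\frac{b^2}{D(p+D)}.$$
Chebyshev's association inequality and (6) give
$$\mathbb E\frac1{D(p+D)}\le\frac1p\Big(\mathbb E\frac1D-\mathbb E\frac{Z^2}{p+D}\Big)=\frac\delta{bc}.$$
Therefore $\mathbb E\eta_*'^2\le\delta(1-p)<\delta$.

*Identity (7).* Multiply (5) by $D-b=(p+D)-c$ and take expectations. By (3) and (6),
$$\lambda=\delta\theta^2\big(c^{-1}\tau^{-2}-1\big)-\delta q^2.$$
Multiplying by $a_*^2$ gives (7). ∎

## 5. Proof of Theorem 2

*(i)* For any profile, let $f=(1-\eta/\ell)_+$ on $[0,\infty)$. Evaluated at $|Z|$, it satisfies $0\le f\le1$, $\mathbb Ef^2\le\delta\bar\beta$ and $\mathbb Ef'^2\le\delta/\ell^2$. Since $f(0)=1$, integration by parts gives
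$$\frac\delta\ell=\sqrt{\frac2\pi}=\mathbb E[|Z|f^2]-2\,\mathbb E[ff']\le\sqrt{\delta\bar\beta}\,\Big(1+\frac{2\sqrt\delta}\ell\Big).$$
Together with $\bar\alpha\le1/\ell$, this yields $\sqrt{\mathrm{SNR}(\eta)}\le\delta^{-1/2}+2/\ell$.

*(ii)* By (3),
$$\mathrm{SNR}(\eta)=\frac{\delta-\mathbb E\eta^2}{\mathbb E(|\eta|-\ell)^2+\delta\sigma^2\ell^2}.$$
Put $\nu=\mathrm{SNR}(\eta_*)$ and $\omega=\nu\ell/(1+\nu)$. Completing the square shows that $\mathrm{SNR}(\eta)>\nu$ exactly when
$$\mathbb E(|\eta|-\omega)^2<\mathbb E(|\eta_*|-\omega)^2.$$
The right-hand side is positive. So the inequality holds for $\eta_1(z)=\omega\operatorname{sgn}(z)\min\{|z|/\iota,1\}$ with $\iota$ small. By convexity, it holds for $(1-t)\eta_*+t\eta_1$ for all $t\in(0,1]$. This function is a profile for small $t$, because $\mathbb E\eta_*'^2<\delta$ strictly. Proposition 1(iii), with $n$ large, completes the proof.

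*(iii)* Since $\bar\alpha^2\le2/(\pi\delta^2)$, the upper bound follows if $\bar\beta\ge1/3-o(1)$ uniformly in $\lambda$. Suppose that $\bar\beta\le1/3$. The bound $|\eta_*|\le c/\theta$ then forces $c/\theta\ge\ell/2$ for small $\delta$. Also, $q\le c/\sqrt\delta$ by (6). Consequently,
$$1\ge\frac b\delta\,\mathbb E\frac1D\ge\frac b\delta\,\mathbb E\frac1{q+\theta|Z|}\ge\frac bc\,\mathbb E\frac1{\sqrt\delta+2|Z|}.$$
The last expectation diverges as $\delta\to0$, so $b/c\to0$ uniformly. Since $|\eta_*(z)|\le|z|/(1-b/c)$,
$$\bar\beta\ge\frac1\delta\,\mathbb E\Big(1-\frac{|Z|}{(1-b/c)\ell}\Big)_+^2\longrightarrow\frac13.$$

The box precoder of [1] adds the regularizer $\rho\|\mathbf x\|^2/N$. By [1, Lemmas 1–3 and Thm. 1], its effective SNR is (3) with
$$\eta(z)=\operatorname{sgn}(z)\min\Big\{\frac{|z|}{1+\gamma},\frac a\tau\Big\},\qquad\rho=\gamma\Big(1-\frac{\mathbb E\eta'}\delta\Big)>0.$$
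Here $a$ minimizes $f_0(a)+\lambda a^2$, where $f_0(a)$ is the limiting optimal value over $[-a,a]^N$. This function is convex, nonincreasing and differentiable.

Its derivative is negative at every $a>0$. Otherwise, strong convexity would make the solutions for the boxes $a$ and $2a$ asymptotically equal, whereas their limiting laws are Gaussians clipped at different levels. Thus every $a>0$ is attained by some $\lambda>0$.

Choose $\gamma=\delta$ and $a/\tau=\ell/(1+\delta)$. Then $\mathbb E\eta'<\delta$, so $\rho>0$. As $\delta\to0$, we have $\tau\to1$ and $\bar\beta\to1/3$, so the bound is attained.

Finally, take
$$\eta(z)=\ell\operatorname{sgn}(z)\big(1-e^{-2|z|/\ell}\big).$$
Bounding the Gaussian density by its value at zero gives $\mathbb E\eta'^2<\delta$, so $\eta$ is a profile. As $\delta\to0$, we have $\tau\to1$ and $\bar\beta=\delta^{-1}\mathbb Ee^{-4|Z|/\ell}\to1/4$. ∎
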